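# A short proof of finite termination for generalized potential games with mixed-integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Sagratella proved that, for every tolerance $\varepsilon>0$, his Gauss–Southwell method reaches an $\varepsilon$-approximate equilibrium of a generalized potential game with mixed-integer variables in finitely many iterations. We prove this theorem in a few lines, by minimizing the potential once over the closure of the set of iterates. The proof needs a compact common feasible set, continuous costs, a lower semicontinuous potential that decreases under every unilateral improvement, and a selection rule that neglects no player forever. These assumptions are weaker than the original ones. For a continuous exact potential and bounded waiting times between selections, we also recover the original iteration bound, with a smaller constant.

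**Keywords** Generalized Nash equilibrium problem · Generalized potential game · Best response · Finite termination

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP), the strategies open to a player depend on the choices of the others. Potential games [8] with a shared constraint form a class of GNEPs in which it is natural to optimize one player at a time. Decomposition methods for this class were studied in [2]. Sagratella [9] treated mixed-integer variables with a Gauss–Southwell method that accepts a best response only when it gains more than a tolerance $\varepsilon>0$. Proximal variants for games without shared constraints appear in [1], and [3] reviews more recent work on integer games with shared constraints.

The main result of [9], its Theorem 4, states that the method terminates. For an exact potential this follows by counting, as in [8], because each accepted step lowers the potential by more than $\varepsilon$. An ordinal potential records only the sign of a gain. The proof in [9] therefore shows that the potential values converge, extracts three nested subsequences, and passes to the limit in both the costs and the potential. The shortest alternative we know, which we regard as folklore, uses compactness to bound the decrease of the potential away from zero and then counts steps (see Remark 1).

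We neither estimate the decrease of the potential nor follow its values along the run. We use only that a minimizer of the potential is an equilibrium [2,8,9], and we apply this to the game whose common feasible set is *the closure of the set of iterates*. We have not found this proof in the literature, but its tools are classical. Pairing a closed relation with a descent function goes back at least to Zangwill [10]. Examining a Lyapunov function on the limit set of a trajectory is the idea of LaSalle's invariance principle [5], and [7] develops the dynamics of closed relations on compact spaces. Improvement paths in discontinuous potential games are studied in [4]. Termination of $\varepsilon$-improvements in certain two-player games is proved in [6], by discretization and under different hypotheses.

In section 2 we describe the game. In section 3 we prove the termination theorem, compare the proof with the earlier arguments, and derive the iteration bound of [9, Theorem 5]. No result from the references is used in the proofs.

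## 2 Problem description

There are $N$ players. Player $\nu$ controls the block $x^\nu\in\mathbb R^{n_\nu}$ of the vector $\mathbf x=(x^\nu,\mathbf x^{-\nu})\in\mathbb R^n$ and, given $\mathbf x^{-\nu}$, solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,\mathbf x^{-\nu})\quad\text{s.t.}\quad (x^\nu,\mathbf x^{-\nu})\in\Omega. \tag{1}$$

We assume throughout that:

- **(A1)** $\Omega\subseteq\mathbb R^n$ is nonempty and compact, and every $\theta_\nu$ is continuous on $\Omega$;
- **(A2)** there is a lower semicontinuous function $P:\Omega\to\mathbb R$ such that, for all $\nu$ and all $\mathbf x,\mathbf y\in\Omega$ with $\mathbf y^{-\nu}=\mathbf x^{-\nu}$,

$$\theta_\nu(\mathbf y)<\theta_\nu(\mathbf x)\quad\Longrightarrow\quad P(\mathbf y)<P(\mathbf x). \tag{2}$$

We call $P$ a *potential*. It is *exact* if $P(\mathbf x)-P(\mathbf y)=\theta_\nu(\mathbf x)-\theta_\nu(\mathbf y)$ for all such $\nu,\mathbf x,\mathbf y$.

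The games of [9] satisfy (A1) and (A2). There, $\Omega$ consists of the points of a compact convex set $X$ at which certain coordinates are integers, so it is compact. The costs are continuously differentiable, $P$ is continuous, and (2) is an equivalence. The convexity assumptions of [9] are not needed for termination.

By (A1), problem (1) has a solution at every $\mathbf x\in\Omega$, called a *best response*. A point $\mathbf x\in\Omega$ is an *$\varepsilon$-approximate equilibrium* if no player lowers its cost by more than $\varepsilon$ by switching to a best response.

## 3 Termination of the best response method

The following is the method of [9].

> **Algorithm 1: Gauss–Southwell method**
>
> Take $\mathbf x^0\in\Omega$. For $k=0,1,2,\dots$:
>
> 1. If $\mathbf x^k$ is an $\varepsilon$-approximate equilibrium, stop and return it.
> 2. Select a player $\nu_k$. Obtain $\mathbf y$ from $\mathbf x^k$ by replacing that player's block with a best response.
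> 3. If $\theta_{\nu_k}(\mathbf x^k)-\theta_{\nu_k}(\mathbf y)>\varepsilon$, set $\mathbf x^{k+1}:=\mathbf y$ (the player *moves*). Otherwise set $\mathbf x^{k+1}:=\mathbf x^k$ (the player *passes*).

Iteration $k$ is *executed* if it reaches step 2. The selection rule is *fair* if, in any infinite run, every player is selected infinitely often. In [9] a stronger condition is imposed: for some integer $h\ge1$,

$$\text{every player belongs to }\{\nu_k,\dots,\nu_{k+h}\}\text{ whenever iterations }k,\dots,k+h\text{ are executed.} \tag{3}$$

The next statement therefore contains [9, Theorem 4].

**Theorem 1** *Let (A1) and (A2) hold, let $\varepsilon>0$, and let the selection rule be fair. Then Algorithm 1 returns an $\varepsilon$-approximate equilibrium after finitely many iterations.*

*Proof* Let $C\subseteq\Omega$ be the closure of the set of iterates, and let

$$D\triangleq\big\{\mathbf x\in C:\ \mathbf y^{-\nu}=\mathbf x^{-\nu}\text{ and }\theta_\nu(\mathbf y)\le\theta_\nu(\mathbf x)-\varepsilon\ \text{ for some }\nu\text{ and some }\mathbf y\in C\big\}.$$

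The set $D$ is closed, being the projection of a closed subset of the compact set $C\times C$. By (2), it does not contain a minimizer of $P$ on $C$. Since the iterates are dense in $C$, some iterate $\mathbf x^k$ lies outside $D$.

Every move starts in $D$, so the algorithm never leaves $\mathbf x^k$. If it ran forever, every player would be selected at $\mathbf x^k$ and would pass. But then $\mathbf x^k$ would be an $\varepsilon$-approximate equilibrium, and step 1 would have stopped the run. □

For games with a smooth exact potential, [9] also bounds the number of iterations. That bound follows from an elementary count.

**Theorem 2** *Let (A1) hold, let $P$ be a continuous exact potential, let $\varepsilon>0$, and let (3) hold. Put $\Delta\triangleq P(\mathbf x^0)-\min_\Omega P$. Then Algorithm 1 executes at most $1+h\Delta/\varepsilon$ iterations.*

*Proof* The run is finite by Theorem 1, and we may assume that it executes at least one iteration. Let $k_1<\dots<k_m$ be the iterations at which a player moves. Each move lowers $P$ by more than $\varepsilon$, so $m\le\Delta/\varepsilon$. A pass does not change the outcome of step 1, so the last executed iteration is $k_m$.

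Put $k_0\triangleq0$, and suppose that $k_j>k_{j-1}+h$ for some $j$. In each of the iterations $k_{j-1},\dots,k_{j-1}+h$, the selected player either passes at $\mathbf x^{k_j}$ or arrives at $\mathbf x^{k_j}$ by a best response. In both cases this player cannot gain more than $\varepsilon$ at $\mathbf x^{k_j}$. By (3) this covers all the players, contradicting the move at iteration $k_j$. Hence $k_m\le hm$, and the number of executed iterations is $k_m+1\le1+h\Delta/\varepsilon$. □

In [9, Theorem 5], the gradient of the exact potential is Lipschitz continuous with constant $L$ on the compact convex set $X\supseteq\Omega$. Let $\psi\triangleq\max_X\|\nabla P\|_2$ and let $\phi$ be the Euclidean diameter of $X$. The mean value theorem gives $\Delta\le\psi\phi$, so the number of iterations is at most

$$1+\frac{h\,\psi\phi}{\varepsilon}\ \le\ h\left(\frac{\psi\phi+\frac L2\phi^2}{\varepsilon}+1\right).$$

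The right-hand side is the bound of [9]. Thus the term containing $L$ can be dropped.

*Remark 1* The folklore argument mentioned in the introduction runs as follows. Suppose that $P$ is continuous. The pairs $(\mathbf x,\mathbf y)\in\Omega\times\Omega$ in which one player deviates and gains at least $\varepsilon$ form a compact set. On this set $P(\mathbf x)-P(\mathbf y)$ is continuous and positive, hence at least some $\delta>0$. Summing along the run and using a lower bound on $P$ shows that there are finitely many moves. One then concludes as in the second paragraph of the proof of Theorem 1.

This argument is also short, and it bounds the number of moves in terms of the nonexplicit constant $\delta$, which our proof does not. However, like the proof in [9], it must compare potential values quantitatively and track them along the run. Our proof has no constant $\delta$, no summation and no subsequences, and it applies (2) at a single point $\mathbf x$. All it asks of $P$, besides (2), is to attain a minimum on $C$. This is why lower semicontinuity suffices, whereas both earlier arguments use continuity.

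The following example shows that the last difference is real, even with a polyhedral shared constraint and bilinear costs.

*Example 1* Three players control $s\in[0,1]$, $t\in\{0,1\}$ and $u\in\{0,1\}$, respectively, subject to $s+u\le1$. Their costs are

$$\theta_1=0,\qquad\theta_2=t(u-s),\qquad\theta_3=u(1-2t).$$

The complete list of strict unilateral improvements is

$$(s,0,0)\to(s,1,0)\ \text{ for }s>0,\qquad(0,1,0)\to(0,1,1)\to(0,0,1)\to(0,0,0).$$

Set $P(s,0,0)=4$ for $s>0$, $P(s,1,0)=3$ for all $s$, $P(0,1,1)=2$, $P(0,0,1)=1$ and $P(0,0,0)=0$. This function satisfies (2). It is locally constant on $\Omega$ except at its minimizer $(0,0,0)$, so it is lower semicontinuous, and Theorem 1 applies.

No continuous function $Q$ satisfies (2). Indeed, letting $s\to0$ in the first family of improvements would give $Q(0,0,0)\ge Q(0,1,0)$, while the chain gives $Q(0,1,0)>Q(0,0,0)$. □

## References

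1. Fabiani, F., Franci, B., Sagratella, S., Schmidt, M., Staudigl, M.: Proximal-like algorithms for equilibrium seeking in mixed-integer Nash equilibrium problems. arXiv:2203.15410 (2022)
2. Facchinei, F., Piccialli, V., Sciandrone, M.: Decomposition algorithms for generalized potential games. Comput. Optim. Appl. **50**(2), 237–262 (2011)
3. Hao, B., Lee, H., Hildebrand, R., Michini, C.: Computing equilibria in integer programming games with shared constraints. arXiv:2610.04279 (2026)
4. Kukushkin, N.S.: Better response dynamics and Nash equilibrium in discontinuous games. MPRA Paper 81460 (2017)
5. LaSalle, J.P.: The Stability of Dynamical Systems. SIAM (1976)
6. Le Roux, S.: On terminating improvement in two-player games. arXiv:1409.6489 (2014)
7. McGehee, R.P., Wiandt, T.: Conley decomposition for closed relations. J. Difference Equ. Appl. **12**(1), 1–47 (2006)
8. Monderer, D., Shapley, L.S.: Potential games. Games Econ. Behav. **14**(1), 124–143 (1996)
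9. Sagratella, S.: Algorithms for generalized potential games with mixed-integer variables. Comput. Optim. Appl. **68**(3), 689–717 (2017)
10. Zangwill, W.I.: Nonlinear Programming: A Unified Approach. Prentice-Hall (1969)
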